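# Reversing and Testing Lattice Hamiltonian Evolution via Postselected References

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U=e^{-iH}$, where $H$ is an unknown finite-range Hamiltonian on a known $n$-qubit lattice of fixed dimension, with coefficients below a small constant independent of $n$. We show that $\mathrm{polylog}(n/\varepsilon)$ forward, uncontrolled queries to $U$ suffice to implement $U^\dagger$, controlled-$U$, or $e^{-itH}$ for any $|t|\le 1$, to diamond-norm error $\varepsilon$. To our knowledge, earlier methods covering all such Hamiltonians use a number of queries at least polynomial in $n$.

As a consequence, we can test whether an arbitrary unitary is such an evolution or is $\varepsilon$-far from all evolutions with that lattice and range, using $\varepsilon^{-2}\mathrm{polylog}(n/\varepsilon)$ forward queries. The Hamiltonian may have norm $\Theta(n)$, and no short-time evolution is needed. Without any geometry, we reverse the evolution of any Hamiltonian of norm at most $1$ on $M$ known Pauli terms with $\mathrm{poly}(M,\log(1/\varepsilon))$ queries. All of these bounds concern queries rather than gates.

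## 1 Introduction

Hamiltonian locality testing asks whether an unknown evolution is generated by local interactions. The problem was raised in [MdW16, SY23] and first studied in [BCO24]. Kallaugher and Liang [KL25] solved it with $O(1/\varepsilon^2)$ forward evolution time by postselecting in the Bell basis, and with $O(1/\varepsilon)$ time when reverse evolution is available. This gap is now known to be necessary [ELZ26, ACC+26], and Kale and Kallaugher [KK26] have improved the tolerant bounds.

These results leave two questions about many-body systems open.

The first concerns the norm. The testers above assume $\|H\|\le1$, while a lattice of $n$ spins has $\|H\|=\Theta(n)$. After rescaling, the forward-only testers use at least $n^2/\varepsilon^2$ queries, each lasting time $O(1/n)$. Learning the evolution is also expensive: a typical coefficient must be found to within $O(\varepsilon/\sqrt n)$, which takes $\Omega(\sqrt n/\varepsilon)$ constant-time queries. Can locality be tested from constant-time evolution with almost no dependence on $n$?

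The second concerns time reversal. The hard instances of [ELZ26] have exponentially many Pauli terms. Do reverse, controlled and short-time queries add any power when the Hamiltonian is promised to be a lattice Hamiltonian?

Known ways of simulating such queries are costly.

- Inverting a general $d$-dimensional unitary takes $\Theta(d^2)$ queries, even at constant error [CML+24, CYZ25]. Refocusing sequences have polylogarithmic [SCHL16] or logarithmic [Che26] dependence on $1/\varepsilon$, but their cost is at least polynomial in $d=2^n$.
- Special algebraic structure can allow exact inversion with few queries [MLW25, LJH+26]. The general bound of [LJH+26] is the dimension of the algebra generated by the terms, which is $4^n$ for general lattice Hamiltonians.
- Product formulas with Pauli pulses [OKSM24] need short time steps and polynomially many queries in $\|H\|$ and $1/\varepsilon$. The block-encoding of [KK26] uses $\widetilde O(1/\varepsilon)$ queries when $\|H\|\le 1$.

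We answer both questions for known lattices and a small constant time step. Like [KL25], we postselect in the Bell basis. We do so in many small patches at once, to produce pure qubits that we call *references*. With their help, a single further query turns a coefficient of $H$ into a phase, with exponentially small error.

### 1.1 Our Results

Let $P_1,\dots,P_M$ be a known list of distinct non-identity Pauli strings on $n$ qubits. For $\theta\in\mathbb R^M$ define
$$H(\theta)=\sum_\alpha\theta_\alpha P_\alpha,\qquad U_\theta=e^{-iH(\theta)},\qquad Z_\theta=\bigotimes_{\alpha=1}^M\mathrm{diag}(1,e^{i\theta_\alpha}).$$
We write $w\theta$ for the coordinatewise product. The list is a *lattice model* if the qubits form a box in $\mathbb Z^D$ and every term has support of diameter at most $k$. We treat $D$ and $k$ as constants, so $M=O(n)$.

Throughout, $\lambda=\lambda(D,k)\in(0,1)$ is a sufficiently small constant. Querying $U_\theta$ with $\|\theta\|_\infty\le\lambda$ is the same as evolving unit-strength interactions for the fixed time $\lambda$. Queries are forward and uncontrolled, and ancillas are free. To *implement* a unitary to error $\varepsilon$ is to apply a channel within diamond distance $\varepsilon$ of it. We assume $0<\varepsilon\le1/4$.

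Our main result converts the interacting evolution $U_\theta$ into the independent single-qubit rotations $Z_\theta$, and hence into other forms of access to $H(\theta)$.

**Theorem 1.** *Fix a lattice model, known weights $w\in[-1,1]^M$, and $t\in\mathbb R$. Suppose we can query $U_\theta$ for an unknown $\theta$ with $\|\theta\|_\infty\le\lambda$. Then, to error $\varepsilon$, we can implement*

*(a) $Z_{w\theta}$ with $\mathrm{polylog}(n/\varepsilon)$ queries;*

*(b) controlled-$e^{-itH(w\theta)}$ with $(1+|t|)\,\mathrm{polylog}(n(1+|t|)/\varepsilon)$ queries.*

Part (b) includes the inverse, transpose and complex conjugate of $U_\theta$, fractional time steps, and evolution under any chosen subset of the terms. So on these Hamiltonians, none of these tools saves more than a polylogarithmic factor in queries of duration $O(1)$.

Our tester makes no assumption about how its input is generated. Let
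$$\mathrm{dist}(U,W)=\sqrt{1-|2^{-n}\mathrm{Tr}(U^\dagger W)|^2}.$$
This is within a factor $\sqrt2$ of the normalized Frobenius distance minimized over global phase.

**Theorem 2.** *Fix a lattice model. There is an algorithm that makes $\varepsilon^{-2}\mathrm{polylog}(n/\varepsilon)$ queries to an $n$-qubit unitary $U$ and, with probability at least $2/3$,*

1. *accepts if $U=U_\theta$ for some $\|\theta\|_\infty\le\lambda$;*
2. *rejects if $\mathrm{dist}(U,U_\theta)\ge\varepsilon$ for all $\|\theta\|_\infty\le2\lambda$.*

The factor $\varepsilon^{-2}$ is necessary, and so is some logarithmic overhead in Theorem 1.

**Theorem 3.** *(a) For large $n$ and $\varepsilon\ge2^{-n/5}$, the task in Theorem 2 requires $\Omega(1/\varepsilon^2)$ queries. (b) If the model contains every single-qubit Pauli $Z$, implementing $e^{-iH(\theta)/2}$ to error $\varepsilon$ for all $\|\theta\|_\infty\le\lambda$ requires $\Omega(\log(n/\varepsilon))-O(1)$ queries.*

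Finally, the polylogarithmic dependence on $1/\varepsilon$ needs no geometry.

**Theorem 4.** *Fix any list of $M$ Pauli terms, known weights $w\in[-1,1]^M$, and $|t|\le1$. If $\|H(\theta)\|\le1$, then $\mathrm{poly}(M,\log(1/\varepsilon))$ queries to $U_\theta$ suffice to implement $Z_{w\theta}$ or controlled-$e^{-itH(w\theta)}$ to error $\varepsilon$.*

This covers all Hamiltonians of constant locality in the normalization of [KL25], with $\mathrm{poly}(n,\log(1/\varepsilon))$ queries.

*Remark 5.* The exponents of the logarithms in Theorems 1 and 2 are $O(D)$, and we have not optimized them. Each known operation in those algorithms is either a known lattice evolution or acts on polylogarithmically many qubits. This gives a quasi-polynomial number of gates per query. We do not prove a polynomial bound, and we do not treat unknown geometry or tolerant testing.

## 2 Proof Overview

### 2.1 Upper Bounds

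We first learn each coefficient to accuracy $1/\mathrm{polylog}(n/\varepsilon)$ and undo the learned evolution. This leaves a unitary $V(x)$ with small parameters $x$. It can still be far from the identity globally, but it is close to the identity on any patch of polylogarithmic size.

To turn $x_\alpha$ into a phase, we let a control qubit choose the input to $V(x)$. Control $0$ uses half of a maximally entangled state. Control $1$ uses a purification of a state proportional to $I+\sum_\beta c_\beta P_\beta$. We want one known unitary that maps the second output to $e^{i\kappa x_\alpha}$ times the first, for every $x$. Such a unitary exists exactly when the two families of outputs have the same Gram matrix. With $X=V(x)^\dagger V(y)$, this condition is
$$\mathrm{Tr}\Big(X\big(I+\sum_\beta c_\beta P_\beta\big)\Big)=e^{i\kappa(y_\alpha-x_\alpha)}\,\mathrm{Tr}(X).\tag{1}$$
Working with Gram matrices is standard in query complexity [BSS03, LMR+11].

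Constant coefficients $c_\beta$ can match (1) to first order. High accuracy is possible if $c_\beta$ may be an analytic function of both $x$ and $y$, and the references make this legal. Many copies of $|0\rangle+u|1\rangle$ resemble a coherent state, as in quantum local asymptotic normality [GK06]. They form an approximate eigenvector, with eigenvalue $u$, of a known lowering operator $T$, and the error is exponentially small. Between the references for $u$ and $v$, the operator $(T^\dagger)^jT^l$ therefore acts as the scalar $\bar u^jv^l$. We use power series of such operators as the coefficients $c_\beta$.

The construction is local, so distant patches share each query. This gives $Z_\theta$, and known simulation algorithms give the rest of Theorem 1.

For testing, we run the same procedure on an arbitrary $U$, with every control in $|+\rangle$. A product test checks that the output is close to a product state. Since the qubits were only used as controls, that state must be close to $Z_\theta|+\rangle^{\otimes M}$ for some *real* $\theta$. Copies of it then serve as references for checking that $U$ is close to $U_\theta$, although we never learn $\theta$ accurately.

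### 2.2 Lower Bounds

For testing we use a random diagonal unitary, in the spirit of [TW25, ELZ26, ACC+26]. For simulation we show that the error of approximating $e^{i\theta}$ by low-degree trigonometric polynomials in $2\theta$ accumulates over the $n$ sites.

## 3 Preliminaries

### 3.1 Quantum Information

We write $\|\cdot\|$ for the operator or Euclidean norm, $\tau$ for the normalized trace, and $\tau_A$ for the normalized partial trace over a set of qubits $A$. Let $|\Phi_A\rangle$ be the maximally entangled state of $A$ and a copy $A'$. Then $\langle\Phi_A|O|\Phi_A\rangle=\tau_A(O)$ for an operator $O$ on the original qubits, and $P_A|\Phi_A\rangle=P^{\mathsf T}_{A'}|\Phi_A\rangle$. We omit $A$ when it is the whole system, and write $|U\rangle=U|\Phi\rangle$ for the Choi state.

**Fact 6.** *In a lattice model, let $\|\theta\|_\infty\le2\lambda$ and $|s|\le1$, and let $P$ be a Pauli of diameter at most $k$. The $j$th term of the series*
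$$e^{isH(\theta)}Pe^{-isH(\theta)}=\sum_{j\ge0}\frac{(is)^j}{j!}\mathrm{ad}_{H(\theta)}^j(P)$$
*involves only terms supported within distance $jk$ of $P$. Its Pauli coefficients have $\ell_1$ norm at most $20^{-j}$.*

*Proof.* Each Pauli present after $j-1$ commutators has weight $O(j)$, so it overlaps $O(j)$ terms. The $\ell_1$ norm of $\mathrm{ad}^j_{H(\theta)}(P)$ is thus at most $j!\,(O(\lambda))^j$. Take $\lambda$ small. ∎

We use four published results.

**Fact 7** (Learning from real-time evolution [HKT24]). *In a lattice model with $\|\theta\|_\infty\le\lambda$, one can estimate $\theta$ to $\ell_\infty$ error $\delta$, with failure probability $\eta$, from $\mathrm{poly}(1/\delta)\log(n/\eta)$ queries to $U_\theta$.*

**Fact 8** ([HHKL18]). *In a lattice model with $\|\theta\|_\infty\le1$ and $|t|\le1$, the unitary $e^{-itH(\theta)}$ is within $\eta$ of a product of $O(1)$ layers. Each layer is a tensor product of unitaries $e^{\pm itH_Q(\theta)}$ over disjoint boxes $Q$ of side $O(\log(n/\eta))$, where $H_Q$ consists of the terms inside $Q$. The boxes and signs do not depend on $\theta$.*

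**Fact 9** ([GSLW19]). *For Hermitian $\Theta$ with $\|\Theta\|\le1/2$, $O(\log(1/\eta))$ uses of controlled-$e^{\pm i\Theta}$ give a block-encoding of $\Theta$ with constant normalization and error $\eta$. Given a block-encoding of a Hermitian $H$ with normalization $\nu$ and error $\eta$, $O(\nu+\log(1/\eta))$ controlled uses of it and its inverse implement controlled-$e^{-itH}$ to error $O(\eta)$, for $|t|\le1$.*

**Fact 10** (Product test [HM13]). *Given two copies of a pure multi-qubit state, apply a swap test to each pair of corresponding qubits, and reject if any test fails. Product states always pass. If the rejection probability is $\zeta$, the state has squared overlap $1-O(\zeta)$ with a product state, where the constant is absolute.*

### 3.2 Analytic Functions

Let $\mathbb D(r)$ be the closed polydisc $\{z:\|z\|_\infty\le r\}$, in any number of complex variables. Analytic functions may be matrix-valued.

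**Fact 11** (Schwarz lemma). *Let $f$ be analytic with $\|f\|\le K$ on $\mathbb D(r)$, and suppose its Taylor series has no terms of degree below $j$. Then $\|f(z)\|\le K(\|z\|_\infty/r)^j$ on $\mathbb D(r)$.*

Our variables will carry indices in $[M]$. Suppose $f$ vanishes whenever its nonzero variables involve at most $m$ indices. Then every monomial of $f$ involves more than $m$ indices, so $\|f\|\le K2^{-m}$ on $\mathbb D(r/2)$.

## 4 Upper Bound for Simulation

Fix an integer precision parameter $m\ge2$.

### 4.1 References

For $u\in\mathbb C$ let $|\psi_u\rangle=(|0\rangle+u|1\rangle)/\sqrt{1+|u|^2}$. For a vector $u$, the *reference* with $N$ copies is $|R_u\rangle=\bigotimes_j|\psi_{u_j}\rangle^{\otimes N}$.

Given commuting operators $T=(T_j)$ and power series $f(v)=\sum_\nu f_\nu v^\nu$ and $e(v,v')=\sum_{\mu,\nu}e_{\mu\nu}v^\mu v'^\nu$, define
$$f(T)=\sum_\nu T^\nu\otimes f_\nu,\qquad e(T^\dagger,T)=\sum_{\mu,\nu}(T^\dagger)^\mu T^\nu\otimes e_{\mu\nu}.$$
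We call $e$ the *symbol* of $e(T^\dagger,T)$. Since every $T^\dagger$ stands on the left,
$$f(T)^\dagger\,e(T^\dagger,T)\,f(T)\quad\text{has symbol}\quad f(\bar v)^\dagger e(v,v')f(v').\tag{2}$$

**Lemma 12.** *Let $r\le1$, $\rho=r/(4p)$ and $N=\lceil2m/\rho^2\rceil$. For vectors with at most $p$ coordinates, there are known commuting operators $T_j$ on the reference register with the following properties. If $f$ and $e$ are analytic and bounded by $K$ on $\mathbb D(r)$, then $\|f(T)\|\le 2K$ and $\|e(T^\dagger,T)\|\le2K$. If also $\|u\|_\infty\le r/(24p)$, then*
$$\big\|f(T)(|R_u\rangle\otimes I)-|R_u\rangle\otimes f(u)\big\|\le2K\,2^{-m}.$$

*Proof.* On $N$ qubits, let $|l\rangle$ be the normalized uniform superposition of strings of weight $l$. On the $j$th group of $N$ qubits, set
$$T_j=\sum_{l=1}^m\sqrt{\frac{l}{N-l+1}}\;|l-1\rangle\langle l|.$$
Then $\|T_j\|\le\sqrt{2m/N}\le\rho$.

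The amplitude of $|l\rangle$ in $|\psi_{u_j}\rangle^{\otimes N}$ is proportional to $\binom Nl^{1/2}u_j^l$. So $T_j$ maps this state to $u_j$ times its component of weight below $m$. The remaining component has squared norm at most
$$\binom Nm|u_j|^{2m}\le\left(\frac{3N|u_j|^2}m\right)^m\le4^{-m},$$
because $N\le3m/\rho^2$ and $|u_j|\le\rho/6$. Hence $\|(T_j-u_j)|R_u\rangle\|\le\rho2^{-m}$. Telescoping gives
$$\|(T^\nu-u^\nu)|R_u\rangle\|\le|\nu|\rho^{|\nu|}2^{-m}\le(2\rho)^{|\nu|}2^{-m}.$$

Cauchy's estimate gives $\|f_\nu\|\le Kr^{-|\nu|}$ and $\|e_{\mu\nu}\|\le Kr^{-|\mu|-|\nu|}$. All three claims follow by summing, since $(1-2\rho/r)^{-p}$ and $(1-\rho/r)^{-2p}$ are at most $2$. ∎

### 4.2 Weak Families

The following definition describes what remains after a coarse estimate of the evolution has been undone.

**Definition 13.** A *weak family* consists of known qubit sets $S_\alpha\supseteq\mathrm{supp}(P_\alpha)$ and known Hermitian operators $G_\alpha(s)$ on $S_\alpha$, continuous in $s\in[0,1]$, such that
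$$\int_0^1\tau(P_\beta G_\alpha(s))\,ds=\mathbb 1[\alpha=\beta].\tag{3}$$
Two indices are adjacent if their sets intersect. Let $B(\alpha,\ell)$ be the ball of radius $\ell$ in this graph, and let $S(B)=\bigcup_{\gamma\in B}S_\gamma$. The family has *size* $b\in\mathbb N$ if, for every $\alpha$,
$$\sum_{\gamma\in B(\alpha,7m^2)}\max_s\|G_\gamma(s)\|\le b.$$
For $x\in\mathbb C^M$, let $V(x,s)$ solve $\partial_sV=-i\sum_\alpha x_\alpha G_\alpha(s)V$ with $V(x,0)=I$, and let $V(x)=V(x,1)$. We write $V_B$ for the same evolution with all variables outside $B$ set to zero.

By (3), $\max_s\|G_\gamma(s)\|\ge1$, so each ball of radius $7m^2$ has at most $b$ indices. Greedy coloring splits the indices into at most $b$ *classes*, within which all distances exceed $7m^2$. The *patch* of $\alpha$ is $B_\alpha=B(\alpha,3m^2)$, and its *core* is the qubit set $A_\alpha=S(B(\alpha,2m^2))$.

We use three radii:
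$$r_1=\frac1{16b},\qquad r_2=\frac{r_1^2}{100},\qquad r_3=\frac{r_2}{72b}=\Theta(b^{-3}).$$
Note that $V_B(\bar x)^\dagger=V_B(x)^{-1}$. Define
$$X_B(x,y)=V_B(x)^{-1}V_B(y),\qquad F_\beta(x,y)=\frac{i\,\tau(X_{B(\beta,m)}P_\beta)}{\tau(X_{B(\beta,m)})}.$$
If $B$ lies in a patch, the Dyson series gives $\|X_B-I\|\le e^{1/4}-1<0.3$ on $\mathbb D(2r_1)$. So $F_\beta$ is analytic there, with $|F_\beta|<1/2$.

The next two lemmas are elementary forms of clustering and of the Lieb–Robinson decompositions in [Osb06, HHKL18].

**Lemma 14.** *Suppose $B(\beta,m)\subseteq B(\alpha,2m^2)$, and write $A=A_\alpha$, $B=B_\alpha$. Then on $\mathbb D(r_1)$,*
$$\|i\,\tau_A(X_BP_\beta)-F_\beta\,\tau_A(X_B)\|\le2^{-m}.$$

*Proof.* The difference has norm at most $1$ on $\mathbb D(2r_1)$. Suppose the nonzero variables have indices in a set $J\subseteq B$ with $|J|\le m$. Let $J_0$ be the set of indices of $J$ connected to $\beta$ in the graph induced on $J\cup\{\beta\}$. Then $J_0\subseteq B(\beta,m)$ and $X_B=X_{J_0}\otimes X_{J\setminus J_0}$.

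The operator $X_{J_0}P_\beta$ is supported in $A$, on qubits disjoint from $S(J\setminus J_0)$. Hence $F_\beta=i\tau(X_{J_0}P_\beta)/\tau(X_{J_0})$, and both terms of the difference equal $i\tau(X_{J_0}P_\beta)\,\tau_A(X_{J\setminus J_0})$. Apply Fact 11. ∎

**Lemma 15.** *For a class $C$ and real $x\in\mathbb D(r_1)$, there is a unitary $Y$, acting trivially on $A_\alpha$ for all $\alpha\in C$, with*
$$\Big\|V(x)-\Big(\bigotimes_{\alpha\in C}V_{B_\alpha}(x)\Big)Y\Big\|\le M2^{-m}.$$

*Proof.* Let $B=\bigcup_{\alpha\in C}B_\alpha$. These patches have disjoint supports, so $V_B=\bigotimes_{\alpha\in C}V_{B_\alpha}$. The unitary $V_B(x,s)^{-1}V(x,s)$ is generated by
$$\sum_{\gamma\notin B}x_\gamma\,V_B(x,s)^{-1}G_\gamma(s)V_B(x,s).$$
Each $\gamma$ is adjacent to at most one patch $B_\alpha$, and only that patch affects its term. Replace $V_B$ in that term by $V_{B_\alpha\cap B(\gamma,m)}$.

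The change in the conjugated operator is analytic and at most $3b$ in norm on $\mathbb D(2r_1)$. It vanishes when at most $m$ variables are nonzero, because only the component connected to $\gamma$ matters. By Fact 11 it is at most $3b2^{-m}$ at $x$. The whole generator thus changes by at most $M2^{-m}$.

Let $Y$ be the evolution under the new Hermitian generator. Its terms are supported on the sets $S(B(\gamma,m))$ with $\gamma\notin B$, and these miss every core of the class. ∎

Next we recover $y-x$ from $F(x,y)$ using only nearby coordinates, and solve equation (1).

**Lemma 16.** *For $x,y\in\mathbb D(r_2)$ we have $\|F(x,y)\|_\infty\le\frac32\|y-x\|_\infty$. Moreover:*

*(a) There is an analytic map $g(x,u)$, defined for $x\in\mathbb D(r_2)$ and $u\in\mathbb D(4r_2)$, with $\|g(x,u)\|_\infty\le2\|u\|_\infty$. The coordinate $g_\gamma$ depends only on indices in $B(\gamma,m^2)$, and for $x,y\in\mathbb D(r_2)$,*
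$$\|g(x,F(x,y))-(y-x)\|_\infty\le2^{-m}.$$

*(b) Let $\varphi$ be a real linear form in the variables indexed by $B(\alpha,1)$, with coefficients of $\ell_1$ norm at most $1/(64b)$. There are analytic functions $a_\beta(x,y)$ on $\mathbb D(r_2)$, for $\beta\in B(\alpha,m^2+1)$, that depend only on indices in $B(\alpha,2m^2)$ and satisfy*
$$\sum_\beta|a_\beta|\le\frac14,\qquad 1+\sum_\beta a_\beta F_\beta=e^{i\varphi(y-x)}+O(2^{-m}).$$

*Proof.* Let $h(x,y)=y-x-F(x,y)$. Then $h(x,x)=0$, and by (3) $h$ has no constant or linear terms. Since $|h_\beta|\le1$ on $\mathbb D(r_1)$, Fact 11 gives $|h_\beta|\le(\|(x,y)\|_\infty/r_1)^2$. By Cauchy's estimate along complex lines, $h$ is $\frac12$-Lipschitz in $\ell_\infty$ on $\mathbb D(r_1^2/8)$, which contains $\mathbb D(9r_2)$. The bound on $F$ follows.

For (a), set $g^{(0)}=0$ and $g^{(j+1)}=u+h(x,x+g^{(j)})$, and take $g=g^{(m)}$. By induction, $\|g^{(j)}\|_\infty\le2\|u\|_\infty$, and $g^{(j)}_\gamma$ depends only on $B(\gamma,jm)$. When $u=F(x,y)$, the vector $y-x$ is a fixed point, and each step at least halves the distance to it.

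For (b), let $\kappa=1/(64b)$ and $\Psi(x,u)=e^{i\varphi(g(x,u))}-1$. This depends only on indices in $B(\alpha,m^2+1)$, vanishes at $u=0$, and has modulus at most $16\kappa r_2$. So $|\partial\Psi/\partial u_\beta|\le16\kappa$ for $u\in\mathbb D(3r_2)$. Define
$$a_\beta(x,y)=\int_0^1\frac{\partial\Psi}{\partial u_\beta}\big(x,sF(x,y)\big)\,ds.$$
These functions depend only on $B(\alpha,m^2+m+1)\subseteq B(\alpha,2m^2)$, and $\sum_\beta|a_\beta|\le16\kappa b=1/4$. Finally $\sum_\beta a_\beta F_\beta=\Psi(x,F(x,y))$, so (a) gives the last claim. ∎

### 4.3 Algorithm

In this subsection $x$ is real, $\|x\|_\infty\le r_3$, and $u=F(0,x)$. Thus $\|u\|_\infty\le r_2/(48b)$. We first prepare references by postselection.

**Lemma 17.** *For $N'\ge m$, $8bN'$ queries to $V(x)$ suffice to prepare $\bigotimes_\beta|\psi_{u_\beta}\rangle^{\otimes N'}$ to trace distance $\mathrm{poly}(M,b,N')\,2^{-m/2}$.*

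*Proof.* For each class $C$, repeat the following $8N'$ times. Prepare $V(x)|\Phi\rangle$. For each $\beta\in C$, with $A=A_\beta$, measure whether $AA'$ lies in the span of $|\Phi_A\rangle$ and $P_\beta|\Phi_A\rangle$. On success, extract a qubit by the map
$$|0\rangle\langle\Phi_A|+i|1\rangle\langle\Phi_A|P_\beta.$$
Keep the first $N'$ qubits for each $\beta$, padding with $|0\rangle$ if there are too few.

By Lemma 15, at a cost of $M2^{-m}$ per query we may replace the prepared state with
$$\Big(\bigotimes_{\beta\in C}V_{B_\beta}(x)\Big)\Big(\bigotimes_{\beta\in C}|\Phi_{A_\beta}\rangle\otimes|\chi\rangle\Big),$$
where $|\chi\rangle$ is a state outside the cores. Write $B=B_\beta$. Success at $\beta$ acts on $|\chi\rangle$ as
$$|0\rangle\otimes\tau_A(V_B(x))+|1\rangle\otimes i\tau_A(V_B(x)P_\beta).$$
By Lemma 14 at the point $(0,x)$, this is within $2^{-m}$ of $(|0\rangle+u_\beta|1\rangle)\otimes\tau_A(V_B(x))$. So the probability of succeeding and then finding the qubit orthogonal to $|\psi_{u_\beta}\rangle$ is at most $4^{-m}$.

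Since $\|\tau_A(V_B(x))-I\|<0.3$, each attempt succeeds with probability at least $0.49$. By Hoeffding's inequality, a given $\beta$ has fewer than $N'$ successes with probability at most $2^{-m}$. The projectors on different output qubits commute, so a union bound shows that the output has infidelity $O(MN'2^{-m})$ with the desired pure state. ∎

We now come to the main step. Apply Lemma 12 with $p=b$ and $r=r_2/2$ to the variables indexed by $B(\alpha,4m^2)$. This gives $N=O(mb^6)$. Let $|R\rangle$ be the reference for those coordinates of $u$.

**Lemma 18.** *Let $A=A_\alpha$, $B=B_\alpha$, and let $\varphi$ be as in Lemma 16(b). There are unitaries $E$, on the reference and $AA'$, and $E'$, on the reference, $S(B)$ and $A'$, that do not depend on $x$ and satisfy*
$$\big\|E'\,V_B(x)\,E\,|R\rangle|\Phi_A\rangle-e^{i\varphi(x)}V_B(x)\,|R\rangle|\Phi_A\rangle\big\|=O(b2^{-m/2}).$$
*Here both terms are operators whose input is a state of the qubits $S(B)\setminus A$.*

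*Proof.* Let $\xi(v)=g(0,v)$ and $\xi^*(v)=\overline{\xi(\bar v)}$. Both map $\mathbb D(r_2/2)$ into $\mathbb D(r_2)$, and their coordinates in $B$ depend only on $B(\alpha,4m^2)$. Define
$$\Lambda(v)=V_B(\xi(v))|\Phi_A\rangle,\qquad\Lambda'(v)=e^{i\varphi(\xi(v))}\Lambda(v),$$
and let $L=\Lambda(T)$ and $L'=\Lambda'(T)$. Since $\|\xi(u)-x\|_\infty\le2^{-m}$, Lemma 12 gives
$$L|R\rangle=V_B(x)|R\rangle|\Phi_A\rangle+O(b2^{-m}),\qquad L'|R\rangle=e^{i\varphi(x)}V_B(x)|R\rangle|\Phi_A\rangle+O(b2^{-m}).\tag{4}$$

*Constructing $E$.* Let $W_0$ be the operator on the reference and $A'$ with symbol
$$i\sum_\beta a_\beta\big(\xi^*(v),\xi(v')\big)\,P_\beta^{\mathsf T},$$
and let $W=(W_0+W_0^\dagger)/2$. Lemmas 12 and 16 give $\|W\|\le1/2$. Each $P_\beta$ is traceless, so $\langle\Phi_A|W|\Phi_A\rangle=0$. Therefore $\sqrt{I+W}\,(I\otimes|\Phi_A\rangle)$ is an isometry. Choose a unitary $E$ with
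$$E(I\otimes|\Phi_A\rangle)=\sqrt{I+W}\,(I\otimes|\Phi_A\rangle).$$

*Constructing $E'$.* Write $z=\xi^*(v)$, $z'=\xi(v')$ and $X=X_B(z,z')$. By (2), the operator $L^\dagger(I+W_0)L-L'^\dagger L'$ has symbol
$$\tau_A(X)+\sum_\beta a_\beta(z,z')\,i\tau_A(XP_\beta)-e^{i\varphi(z'-z)}\tau_A(X).$$
By Lemmas 14 and 16(b), this symbol is $O(2^{-m})$ throughout $\mathbb D(r_2/2)$. By Lemma 12, the operator is $O(2^{-m})$ in norm.

Let $K=\sqrt{I+W}\,L$. Taking the Hermitian part gives $\|K^\dagger K-L'^\dagger L'\|=O(2^{-m})$. Positive matrices satisfy $\|\sqrt{Q_1}-\sqrt{Q_2}\|\le\|Q_1-Q_2\|^{1/2}$, so the absolute values $|K|$ and $|L'|$ differ by $O(2^{-m/2})$.

Take polar decompositions $K=J|K|$ and $L'=J'|L'|$, where $J,J'$ are isometries with the same domain and codomain. Choose a unitary $E'$ with $E'J=J'$. Then
$$\|E'K-L'\|=O(2^{-m/2}).\tag{5}$$

Finally, $W$ and $V_B(x)$ act on different registers, so
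$$E'V_B(x)E|R\rangle|\Phi_A\rangle=E'\sqrt{I+W}\,V_B(x)|R\rangle|\Phi_A\rangle.$$
By (4) this is close to $E'K|R\rangle$. By (5) that is close to $L'|R\rangle$, and (4) completes the proof. ∎

> **Algorithm 1: Phase extraction.** The input is $M$ qubits and real linear forms $\varphi_1,\dots,\varphi_M$. For each class $C$, repeat the following $64b^2$ times.
>
> 1. Use Lemma 17 with $N'=bN$ to prepare a separate reference for each $\alpha\in C$. Also prepare $|\Phi\rangle$.
> 2. For each $\alpha\in C$, controlled on input qubit $\alpha$, apply the unitary $E$ of Lemma 18 for the form $\varphi_\alpha/(64b^2)$.
> 3. Query $V(x)$ once, without control.
> 4. For each $\alpha\in C$, controlled on input qubit $\alpha$, apply the corresponding $E'$.
> 5. Discard everything except the input qubits.

**Lemma 19.** *Suppose each $\varphi_\alpha$ involves only indices in $B(\alpha,1)$ and has coefficients of $\ell_1$ norm at most $b$. For all real $x$ with $\|x\|_\infty\le r_3$, Algorithm 1 implements $\bigotimes_\alpha\mathrm{diag}(1,e^{i\varphi_\alpha(x)})$ to error $\mathrm{poly}(M,b,m)\,2^{-m/2}$, using $\mathrm{poly}(b,m)$ queries. For any oracle, it uses the input qubits only as controls.*

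*Proof.* Each index lies in at most $b$ of the balls $B(\alpha,4m^2)$, so step 1 supplies enough qubits. In each round, replace the references by ideal ones, and replace $V(x)$ by the factorization of Lemma 15. The factor $Y$ commutes with step 2 and leaves each $|\Phi_{A_\alpha}\rangle$ intact, so we may apply it first.

The remaining operations act on disjoint registers for different $\alpha\in C$. On control $0$, the patch undergoes $V_{B_\alpha}(x)$. On control $1$, by Lemma 18, it undergoes the same map times $e^{i\varphi_\alpha(x)/(64b^2)}$, up to operator-norm error $O(b2^{-m/2})$. Up to the sum of these errors, the inputs acquire the desired phases and the discarded state does not depend on them. Summing over the at most $64b^3$ rounds proves the lemma. ∎

### 4.4 Proof of Theorem 1

Given an estimate $\hat\theta$, define
$$\mathrm{Ad}_s(O)=e^{isH(\hat\theta)}Oe^{-isH(\hat\theta)},\qquad\mathcal M_{\beta\alpha}=\int_0^1\tau(P_\beta\mathrm{Ad}_s(P_\alpha))\,ds.$$
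If the real matrix $\mathcal M$ is invertible, set
$$x=\mathcal M(\theta-\hat\theta),\qquad G_\gamma(s)=\sum_\alpha(\mathcal M^{-1})_{\alpha\gamma}\mathrm{Ad}_s(P_\alpha).\tag{6}$$
These generators satisfy (3), and $\sum_\gamma x_\gamma G_\gamma(s)=\mathrm{Ad}_s(H(\theta-\hat\theta))$. In the interaction picture, this gives
$$V(x)=U_{\hat\theta}^\dagger U_\theta,\qquad\theta=\hat\theta+\mathcal M^{-1}x.\tag{7}$$

**Part (a).** We show that for a lattice model and $\|\hat\theta\|_\infty\le\lambda$, the generators (6) are close to a weak family of size $O(m^{3D})$.

Choose a site $v_\alpha$ in the support of each $P_\alpha$, and let $d$ denote lattice distance. For a site $v$ and a Pauli $Q$, let $\mathrm{rad}_v(Q)$ be the largest distance from $v$ to a site in its support. Define
$$\Big\|\sum_Qc_QQ\Big\|_v=\sum_Q|c_Q|\,2^{\mathrm{rad}_v(Q)/k}.$$
By Fact 6,
$$\|\mathrm{Ad}_s(P_\alpha)-P_\alpha\|_v\le2^{d(v,v_\alpha)/k}\sum_{j\ge1}20^{-j}2^{j+1}\le\tfrac14\|P_\alpha\|_v.$$
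Viewed as a map on the span of the terms, $\mathcal M-I$ thus has norm at most $1/4$ in every norm $\|\cdot\|_v$. So $\mathcal M$ is invertible, with inverse of norm at most $4/3$. Taking $v=v_\gamma$ gives
$$|(\mathcal M^{\pm1})_{\alpha\gamma}|\le4\cdot2^{-d(v_\alpha,v_\gamma)/k},\qquad\|G_\gamma(s)\|_{v_\gamma}\le4.\tag{8}$$
In particular, the rows of $\mathcal M^{\pm1}$ have $\ell_1$ norm $O(1)$.

Let $S_\gamma$ be the set of sites within distance $km$ of $v_\gamma$. Delete from $G_\gamma(s)$ every Pauli not supported in $S_\gamma$. By (8), this changes $G_\gamma(s)$ by at most $4\cdot2^{-m}$, and hence changes $V(x)$ by $O(M2^{-m})$. It preserves (3), because the coefficient of $P_\beta$ is either unchanged, or set to zero with $\beta\ne\gamma$. Adjacent indices have their chosen sites within distance $2km$. So the truncated family has size $b=O(m^{3D})$, independently of $\hat\theta$.

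Use Fact 7, with failure probability $\varepsilon/4$, to find $\hat\theta\in[-\lambda,\lambda]^M$ accurate enough that $\|x\|_\infty\le r_3$. This takes $\mathrm{poly}(b)\log(n/\varepsilon)$ queries. Run Algorithm 1 on the oracle $U_{\hat\theta}^\dagger U_\theta$ with
$$\varphi_\alpha(x)=w_\alpha\sum_{\gamma\in B(\alpha,1)}(\mathcal M^{-1})_{\alpha\gamma}x_\gamma,$$
and then apply the known gate $Z_{w\hat\theta}$. The coefficients of $\varphi_\alpha$ have $\ell_1$ norm $O(1)$, which we may assume is at most $b$. By (7) and (8), $\varphi_\alpha(x)=w_\alpha(\theta_\alpha-\hat\theta_\alpha)+O(M2^{-m})$.

By Lemma 19, the total error is at most $\varepsilon/2+\mathrm{poly}(n,m)2^{-m/2}$. Taking $m=\Theta(\log(n/\varepsilon))$ proves (a).

**Part (b).** Splitting the time into unit steps, we may assume $|t|\le1$. Let $\theta'=w\theta/2$. We build the evolution from calls to $Z_{\theta'}$.

For a box $Q$ containing $p$ terms, let $\Theta_Q=\sum_\alpha\theta'_\alpha|\alpha\rangle\langle\alpha|$, summed over those terms. Represent $|\alpha\rangle$ by a single $1$ on qubit $\alpha$ of $Z_{\theta'}$, and represent an inactive control by all zeros. One call to $Z_{\theta'}$ then applies controlled-$e^{i\Theta_Q}$. Flipping all $p$ qubits before and after the call gives the inverse, up to a global phase.

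Fact 9 gives a block-encoding of $\Theta_Q$. Apply it to a uniform superposition of indices, apply $P_\alpha$ controlled on the index, and undo the superposition. This block-encodes $H_Q(w\theta)$ with normalization $O(p)$. By Fact 9 again, $\mathrm{poly}(p,\log(1/\eta))$ calls implement controlled-$e^{\pm itH_Q(w\theta)}$ to error $\eta$.

Now apply Fact 8. Boxes in one layer have disjoint sets of terms, so they can share each call to $Z_{\theta'}$. The control bit is copied to each box and uncomputed afterwards. With $\eta=(\varepsilon/n)^{O(1)}$, we use $\mathrm{polylog}(n/\varepsilon)$ calls in total. Implementing each by part (a) proves (b). ∎

## 5 Upper Bound for Testing

Let $U$ be arbitrary. Run the procedure of Theorem 1(a), with all weights $1$ and oracle $U$, on $|+\rangle^{\otimes M}$. Call the resulting mixed state $\omega$. Independent runs, each with its own learning step, give independent copies of $\omega$. Write $|e_\theta\rangle=Z_\theta|+\rangle^{\otimes M}$.

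If $U=U_\theta$ with $\|\theta\|_\infty\le\lambda$, then $\omega$ is close to $|e_\theta\rangle$. For every $U$, the computational-basis distribution of $\omega$ is uniform, since its qubits are only used as controls or acted on by diagonal gates.

**Lemma 20.** *If the product test rejects $\omega\otimes\omega$ with probability at most $\zeta$, then $\langle e_\theta|\omega|e_\theta\rangle\ge1-O(\zeta)$ for some real $\theta$.*

*Proof.* We may assume $\zeta$ is small. Passing the test puts the two copies in the symmetric subspace, so $\mathrm{Tr}\,\omega^2\ge1-2\zeta$. The top eigenvector $|\phi\rangle$ of $\omega$ therefore has eigenvalue at least $1-2\zeta$, and is itself rejected with probability $O(\zeta)$.

By Fact 10, $\omega$ has fidelity $1-O(\zeta)$ with some product state
$$|\pi\rangle=\bigotimes_\alpha(c_\alpha|0\rangle+s_\alpha e^{i\theta_\alpha}|1\rangle),\qquad c_\alpha,s_\alpha\ge0.$$
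Fidelity cannot decrease under a computational-basis measurement, so $\prod_\alpha\big((c_\alpha+s_\alpha)/\sqrt2\big)\ge1-O(\zeta)$. This product equals $\langle e_\theta|\pi\rangle$. The triangle inequality for the Bures distance finishes the proof. ∎

Next we compare $U$ with $U_\theta$, given copies of $|e_\theta\rangle$ and a coarse estimate of $\theta$.

**Lemma 21.** *There are $J,N=\mathrm{poly}(m)$ and $\delta=1/\mathrm{poly}(m)$ with the following property. Let $\|\theta\|_\infty\le2\lambda$, and suppose we know a real $\tilde\theta$ with $\|\theta-\tilde\theta\|_\infty\le\delta$. There is a test on $|U\rangle|e_\theta\rangle^{\otimes N}$, depending only on $\tilde\theta$, whose rejection probability is at least*
$$\frac{\mathrm{dist}(U,U_\theta)^2}{16J}-O(n2^{-m}),$$
*and is $O(n2^{-m})$ if $U=U_\theta$.*

*Proof.* Let $\Phi_v$ project onto the Bell pair at site $v$. The projectors $\Gamma_v=U_\theta\Phi_vU_\theta^\dagger$ commute, and their product is $|U_\theta\rangle\langle U_\theta|$.

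Let $H_v$ consist of the terms supported within distance $km$ of $v$. There are at most $p=O(m^D)$ of them. Since $\Phi_v=\frac14\sum_PP\otimes P^{\mathsf T}$ over single-qubit Paulis, Fact 6 gives
$$\|\Gamma_v-e^{-iH_v(\theta)}\Phi_ve^{iH_v(\theta)}\|\le2^{-m}.$$
Split the sites into $J=O(m^D)$ groups, within each of which the balls of radius $km$ are disjoint.

Known single-qubit gates turn qubit $\alpha$ of $|e_\theta\rangle$ into $|\psi_{u_\alpha}\rangle$, up to phase, where $u_\alpha=\tan((\theta_\alpha-\tilde\theta_\alpha)/2)$. With $\arctan$ applied coordinatewise, define
$$f_v(z)=e^{-iH_v(\tilde\theta+2\arctan z)}(I-\Phi_v)\,e^{iH_v(\tilde\theta+2\arctan z)}.$$
This is analytic and bounded by $2$ on $\mathbb D(r)$ for $r=1/(16p)$. Take $N$ from Lemma 12 and any $\delta\le r/(24p)$. Then $\Pi_v=f_v(T)^\dagger f_v(T)/16$ satisfies $0\preceq\Pi_v\preceq I$, and
$$\langle R_u|\Pi_v|R_u\rangle=\tfrac1{16}(I-\Gamma_v)+O(2^{-m}).$$

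The test picks a uniformly random group $C$, measures $\{\Pi_v,I-\Pi_v\}$ for all $v\in C$, and rejects if any outcome is $\Pi_v$. These measurements use disjoint qubits, including disjoint references. Up to $O(n2^{-m})$, the rejection probability for $C$ is the expectation in $|U\rangle$ of
$$I-\prod_{v\in C}\Big(I-\tfrac1{16}(I-\Gamma_v)\Big)\;\succeq\;\frac1{16}\Big(I-\prod_{v\in C}\Gamma_v\Big).$$
The left side annihilates $|U_\theta\rangle$. Summed over the groups, the right side is at least $\frac1{16}(I-|U_\theta\rangle\langle U_\theta|)$, whose expectation is $\mathrm{dist}(U,U_\theta)^2/16$. ∎

Take $m$ to be a large constant times $\log(n/\varepsilon)$, and decrease $\delta$ if needed so that $\delta\le\lambda/2$. Let $N_0=O(\delta^{-2}\log(2M))$ be a number of copies of $|e_\theta\rangle$ from which $X$ and $Y$ measurements estimate every angle to within $\delta$, modulo $2\pi$, with probability $0.99$. Set
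$$\zeta=c\min\{\varepsilon^2/(JN),\,1/N_0\}$$
for a small absolute constant $c$.

> **Algorithm 2: Lattice locality tester.**
>
> 1. Run the product test on $\lceil5/\zeta\rceil$ pairs of copies of $\omega$. Reject if any run rejects.
> 2. Use $N_0$ copies of $\omega$ to obtain angles $\tilde\theta\in(-\pi,\pi]^M$. Reject if $\|\tilde\theta\|_\infty>3\lambda/2$.
> 3. Run the test of Lemma 21 on $\lceil500J/\varepsilon^2\rceil$ fresh copies of $|U\rangle\langle U|\otimes\omega^{\otimes N}$. Reject if any run rejects, and otherwise accept.

*Proof of Theorem 2.* The algorithm uses $N_1=\varepsilon^{-2}\mathrm{polylog}(n/\varepsilon)$ copies of $\omega$. We prepare each with the error parameter of Theorem 1(a) set to $1/(100N_1)$. This gives the claimed query count.

Suppose $U=U_\theta$ with $\|\theta\|_\infty\le\lambda$. Replacing every copy of $\omega$ by $|e_\theta\rangle$ changes the acceptance probability by at most $0.01$. Step 1 then always passes. Step 2 passes with an accurate estimate with probability $0.99$. Step 3 rejects with probability $O(Jn2^{-m}/\varepsilon^2)\le0.01$.

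Now suppose $U$ is $\varepsilon$-far from every $U_\theta$ with $\|\theta\|_\infty\le2\lambda$. If one product test rejects with probability above $\zeta$, step 1 rejects with probability at least $0.99$. Otherwise, let $\theta$ be given by Lemma 20.

The state $\omega^{\otimes N_0}$ has infidelity $O(c)$ with $|e_\theta\rangle^{\otimes N_0}$. So with probability at least $0.9$, step 2 estimates $\theta$ to within $\delta$. If it does so and does not reject, we can choose $\theta$ modulo $2\pi$ so that $\|\theta-\tilde\theta\|_\infty\le\delta$ and $\|\theta\|_\infty\le2\lambda$.

With ideal copies of $|e_\theta\rangle$, each run in step 3 would then reject with probability at least $\varepsilon^2/(25J)$. The actual and ideal inputs have purifications at Euclidean distance $O(\sqrt{N\zeta})$. So the actual rejection probability is at least
$$\Big(\frac{\varepsilon}{5\sqrt J}-O(\sqrt{N\zeta})\Big)^2\ge\frac{\varepsilon^2}{100J}.$$
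The runs are independent given $\tilde\theta$, so step 3 rejects with probability at least $0.99$. ∎

## 6 Lower Bounds

*Proof of Theorem 3(a).* Let $s=1-2\varepsilon^2$. Let $U$ be diagonal, with independent entries $z_j=(\phi_j+s)/(1+s\phi_j)$, where $\phi_j$ is uniform on the unit circle. Then $|z_j|=1$, and the mean value property gives $\mathbb E z_j^l=s^l$ for all $l\ge0$.

We first show that $U$ must be rejected. For a fixed unitary $W$, the number $\tau(W^\dagger U)$ is an average of $2^n$ independent variables of modulus at most $1$. Its mean has modulus at most $s$. By Hoeffding's inequality, its modulus exceeds $s+\varepsilon^2/2$ with probability at most $4e^{-\Omega(2^n\varepsilon^4)}$.

The set $\{U_\theta:\|\theta\|_\infty\le2\lambda\}$ has an operator-norm $\varepsilon^2/2$-net of size $e^{O(n\log(n/\varepsilon))}=e^{O(n^2)}$, while $2^n\varepsilon^4\ge2^{n/5}$. So with probability $1-o(1)$, all of these unitaries satisfy $|\tau(U_\theta^\dagger U)|\le1-\varepsilon^2$, and hence $\mathrm{dist}(U,U_\theta)\ge\varepsilon$.

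On the other hand, $I=U_0$ must be accepted. The purified final state $|\Psi_U\rangle$ of a $q$-query algorithm is a homogeneous polynomial of degree $q$ in the $z_j$. Hence $\mathbb E|\Psi_U\rangle=s^q|\Psi_I\rangle$, and
$$\mathbb E\big\||\Psi_U\rangle-|\Psi_I\rangle\big\|^2=2(1-s^q)\le4q\varepsilon^2.$$
The left side must be $\Omega(1)$. ∎

*Proof of Theorem 3(b).* Restrict to Hamiltonians with a field $\theta_vZ$ on each site $v$ and no other terms. Apply a $q$-query implementation to $(|0^n\rangle+|1^n\rangle)/\sqrt2$, and let $f(\theta)$ be twice the $(1^n,0^n)$ entry of the output density matrix. Then $|f(\theta)-\prod_ve^{i\theta_v}|\le2\varepsilon$ on $[-\lambda,\lambda]^n$. Also $f\in\mathcal V^{\otimes n}$, where $\mathcal V=\mathrm{span}\{e^{2ij\theta}:|j|\le q\}$.

Let $\eta$ be the squared distance of $e^{i\theta}$ from $\mathcal V$ in $L^2$ of the uniform distribution on $[-\lambda,\lambda]$. The squared distance of $\prod_ve^{i\theta_v}$ from $\mathcal V^{\otimes n}$ is $1-(1-\eta)^n$. This is at most $4\varepsilon^2\le1/4$, so $\eta\le8\varepsilon^2/n$.

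Let $h=\lambda/(2q+1)$, and let $\mathsf S$ shift the argument of a function by $h$. The operator $\prod_{j=-q}^q(\mathsf S-e^{2ijh})$ maps $L^2[-\lambda,\lambda]$ to $L^2[-\lambda,0]$ with norm $O(4^q)$, and it annihilates $\mathcal V$. It multiplies $e^{i\theta}$ by a scalar of modulus
$$\prod_{j=-q}^q|e^{ih}-e^{2ijh}|\ge\prod_{j=-q}^q\frac{|2j-1|h}2\ge\Big(\frac h2\Big)^{2q+1}(2q)!=e^{-O(q+1)}.$$
Thus $\eta\ge e^{-O(q+1)}$, and the bound follows. ∎

## References

[ACC+26] R. R. Allen, M. C. Caro, Y. Chen, T. Gur, A. Lowe. The power of time reversal in Hamiltonian property testing. arXiv:2610.04996.

[BCO24] A. Bluhm, M. C. Caro, A. Oufkir. Hamiltonian property testing. arXiv:2403.02968.

[BSS03] H. Barnum, M. Saks, M. Szegedy. Quantum query complexity and semi-definite programming. CCC 2003.

[Che26] Z. Chen. The power of forward-only access to unknown quantum dynamics. arXiv:2612.33389.

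[CML+24] Y.-A. Chen, Y. Mo, Y. Liu, L. Zhang, X. Wang. Quantum algorithm for reversing unknown unitary evolutions. arXiv:2403.04704.

[CYZ25] K. Chen, N. Yu, Z. Zhang. Approximation does not help in quantum unitary time-reversal. arXiv:2507.05736.

[ELZ26] F. Escudero Gutiérrez, J. Lee, S. Zur. Hamiltonian locality testing and certification do not achieve the Heisenberg limit. arXiv:2610.03205.

[GK06] M. Guţă, J. Kahn. Local asymptotic normality for qubit states. Phys. Rev. A 73, 052108, 2006.

[GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019. Full version: arXiv:1806.01838.

[HHKL18] J. Haah, M. B. Hastings, R. Kothari, G. H. Low. Quantum algorithm for simulating real time evolution of lattice Hamiltonians. FOCS 2018.

[HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. Nature Physics 16, 1050–1057, 2020.

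[HKT24] J. Haah, R. Kothari, E. Tang. Learning quantum Hamiltonians from high-temperature Gibbs states and real-time evolutions. Nature Physics 20, 1027–1031, 2024.

[HM13] A. W. Harrow, A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. J. ACM 60(1), 2013.

[KK26] A. Kale, J. Kallaugher. Hamiltonian property testing via block encoding. arXiv:2611.41431.

[KL25] J. Kallaugher, D. Liang. Hamiltonian locality testing via Trotterized postselection. arXiv:2505.06478.

[LJH+26] J. Lai, M. Jing, E. Huang, P. Yuan, G. Bai, X. Wang. Algebraic speedups for exact inversion of Hamiltonian evolutions. arXiv:2607.29382.

[LMR+11] T. Lee, R. Mittal, B. W. Reichardt, R. Špalek, M. Szegedy. Quantum query complexity of state conversion. FOCS 2011.

[MdW16] A. Montanaro, R. de Wolf. A survey of quantum property testing. Theory of Computing Graduate Surveys 7, 2016.

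[MLW25] Y. Mo, T. Lin, X. Wang. Efficient inversion of unknown unitary operations with structured Hamiltonians. arXiv:2506.20570.

[OKSM24] T. Odake, H. Kristjánsson, A. Soeda, M. Murao. Higher-order quantum transformations of Hamiltonian dynamics. Phys. Rev. Research 6, L012063, 2024.

[Osb06] T. J. Osborne. Efficient approximation of the dynamics of one-dimensional quantum spin systems. Phys. Rev. Lett. 97, 157202, 2006.

[SCHL16] I. S. B. Sardharwalla, T. S. Cubitt, A. W. Harrow, N. Linden. Universal refocusing of systematic quantum noise. arXiv:1602.07963.

[SY23] A. She, H. Yuen. Unitary property testing lower bounds by polynomials. ITCS 2023.

[TW25] E. Tang, J. Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787.

## Appendix A: Hamiltonians Without Geometry

*Proof of Theorem 4.* Call $\theta$ *admissible* if $\|H(\theta)\|\le1$. We supply replacements for the learning step and for the bounds (8).

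*Learning.* For admissible $\theta,\theta'$, draw a pair of vectors from orthonormal eigenbases of $H(\theta)$ and $H(\theta')$, with probability $2^{-n}$ times their squared overlap. Let $\Delta$ be the difference of their eigenvalues. Then $|\Delta|\le2$, $\mathbb E\Delta=0$ and $\mathbb E\Delta^2=\|\theta-\theta'\|^2$. With $\Delta'$ an independent copy,
$$\mathrm{dist}(U_\theta,U_{\theta'})^2=1-|\mathbb Ee^{i\Delta}|^2=\mathbb E[1-\cos(\Delta-\Delta')].$$
Since $z^2/10\le1-\cos z\le z^2/2$ for $|z|\le4$, this lies between $\|\theta-\theta'\|^2/5$ and $\|\theta-\theta'\|^2$.

The admissible vectors lie in the unit Euclidean ball, so they have a $\delta$-net of admissible vectors of size $(O(1/\delta))^M$. Classical shadows [HKP20] estimate the fidelity of a state with each of $K$ known pure states, to error $\delta^2$ and with failure probability $\varepsilon/4$, from $O(\delta^{-4}\log(K/\varepsilon))$ copies. Apply this to $|U_\theta\rangle$ and the net, and let $\hat\theta$ be the point with the largest estimate. Then $\hat\theta$ is admissible and $\|\theta-\hat\theta\|=O(\delta)$.

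*The weak family.* Define $\mathcal M$ as in Section 4.4. It is a contraction in Euclidean norm. For real $y$, expand $H(y)$ in an eigenbasis of $H(\hat\theta)$ with eigenvalues $E_j\in[-1,1]$. Reading $\sin(0)/0$ as $1$,
$$y^{\mathsf T}\mathcal My=2^{-n}\sum_{j,l}|H(y)_{jl}|^2\,\frac{\sin(E_j-E_l)}{E_j-E_l}\ge\frac{\sin2}2\,\|y\|^2.$$
So $\|\mathcal M^{-1}\|\le3$, and each row and column of $\mathcal M^{-1}$ has $\ell_1$ norm at most $3\sqrt M$. Let every $S_\gamma$ be the set of all qubits. The generators (6) then form a weak family of size $b=\lceil3M^{3/2}\rceil$, with $B(\alpha,1)=[M]$.

Choose $\delta=\Theta(b^{-3})$ so that $\|x\|_\infty\le r_3$. Apply Lemma 19 with $\varphi_\alpha(x)=w_\alpha(\mathcal M^{-1}x)_\alpha$ and $m=\Theta(\log(M/\varepsilon))$, followed by $Z_{w\hat\theta}$. By (7), this implements $Z_{w\theta}$ with $\mathrm{poly}(M,\log(1/\varepsilon))$ queries. The controlled evolution follows as in the proof of Theorem 1(b), treating all $M$ terms as a single box. ∎
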